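# A Short Convergence Proof for Hybrid Maximum-Gain Working Set Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid maximum-gain working set selection is a cache-friendly policy for training support vector machines. Glasmachers and Igel (2006) showed that all limit points of its iterates are optimal. We derive this theorem from two elementary lemmas, which together show that any $\ell$ consecutive iterations after the first make a definite amount of progress, where $\ell$ is the number of variables. The proof needs no enumeration of cases, no continuity of the gain, no extraction of sub-sequences, and no convergence theorem for another policy. It applies to every positive semi-definite kernel matrix and also yields an explicit bound on the number of iterations.

**Keywords:** support vector machines, sequential minimal optimization, working set selection, convergence proof

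## 1. Introduction

We study the training of support vector machines (SVMs) by algorithms that change two variables at a time. The *hybrid maximum-gain* (HMG) policy of Glasmachers and Igel (2006) normally keeps one variable of the previous pair and chooses the new pair to maximize the increase of the objective. Near the bounds it falls back on the *most violating pair* (MVP) rule. The main theorem of their paper asserts convergence to optimality.

We give a short, self-contained proof of this theorem. After recalling the setting and the earlier proofs, we state the algorithm and the theorem in Section 2 and prove the theorem in Section 3.

### 1.1 Support Vector Machine Learning

Training a 1-norm soft margin SVM on $\ell\ge2$ examples leads to a problem of the form

$$
\mathcal P\quad\begin{cases}\text{maximize} & f(\alpha)=v^T\alpha-\frac12\alpha^TQ\alpha\\ \text{subject to} & y^T\alpha=z\ \text{ and }\ \alpha\in[0,C]^\ell ,\end{cases}
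$$

with labels $y\in\{-1,+1\}^\ell$, a constant $C>0$, and a symmetric positive semi-definite matrix $Q$. We allow all $v\in\mathbb R^\ell$ and all $z\in\mathbb R$ for which $\mathcal P$ is feasible. We fix an optimal point $\alpha^*$ and call $f(\alpha^*)-f(\alpha)$ the *gap* of a feasible point $\alpha$.

### 1.2 Decomposition and Working Set Selection

Sequential minimal optimization (SMO; Platt, 1999) starts from a feasible point $\alpha^{(0)}$. Iteration $t$ picks a working set $B^{(t)}$ of two indices and obtains $\alpha^{(t)}$ from $\alpha^{(t-1)}$ by solving $\mathcal P$ with all other variables fixed. The increase of $f$ achieved from $\alpha$ with working set $B$ is the *gain* $g_B(\alpha)\ge0$.

At a feasible point put $G_i:=y_i\,\partial f/\partial\alpha_i$. Let $I$ and $J$ be the sets of indices $i$ for which the box allows $y_i\alpha_i$ to increase and to decrease, respectively. A pair $(i,j)\in I\times J$ is *violating* if its *violation* $G_i-G_j$ is positive. The MVP rule selects an index $i$ maximizing $G$ on $I$ and an index $j$ minimizing $G$ on $J$.

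### 1.3 Related Proofs

Glasmachers and Igel (2006) prove that the gain is continuous. They then check 2,834,352 cases by computer to show that, at a non-optimal point, a working set with a free variable intersects a working set of positive gain. Assuming that all principal $2\times2$ submatrices of $Q$ are positive definite, they show that the step lengths tend to zero, and they combine these facts along sub-sequences. For runs that eventually use only MVP, they invoke the convergence theorem of Keerthi and Gilbert (2002) and Takahashi and Nishi (2005).

The closest later work is that of Glasmachers (2008), who simplified this proof through a result on violating pairs that share an index with the previous working set. Such a result addresses the maximum-gain iterations. The MVP iterations need an argument of their own, since HMG may use MVP forever.[^1] Simplified convergence proofs for MVP were given by Chen et al. (2006) and López and Dorronsoro (2012).[^2] In our proof, one averaging argument (Lemma 2) replaces both the result on related pairs and the limit arguments around it. One counting argument (Lemma 3) replaces the convergence theorem for MVP.

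Both arguments have precedents. Finding a pair that accounts for a share $1/\ell$ of the gap is the idea behind rate certifying pairs (Hush and Scovel, 2003; List and Simon, 2005). A variable away from its bounds serves as a reference for all the others in Cristofari (2019), and the expansion of the gap that opens our Lemma 2 also appears in Lee and Yun (2026, Lemma 4). Bounding the gain by step length times violation goes back at least to Keerthi and Gilbert (2002). The idea of counting steps that hit the box while the order of the gradient components stays fixed is due to Lin (2001) and Chen et al. (2006), who apply it near a limit point. We count along an arbitrary stretch of the run instead. No limit point is then needed, and both kinds of iteration obey the same estimate.

[^1]: For example, let $Q$ be positive definite and $\alpha^{(0)}=0$. The iterates stay in the bounded set $\{f\ge0\}$, which does not depend on $C$. For large $C$, all variables therefore remain below the threshold $\eta C$ of Section 2.2.

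[^2]: The accounts of Glasmachers (2008) and of the earlier MVP proofs are from memory and were not checked against the full texts. No result from any cited paper is used in our proof.

## 2. Maximum-Gain Working Set Selection

We first remove the labels. Replace $\alpha_i$ by $C-\alpha_i$ whenever $y_i=-1$. Up to an additive constant in $f$, this gives a problem of the form $\mathcal P$ with all labels equal to $+1$ and with the positive semi-definite matrix $(y_iy_jQ_{ij})$. The substitution preserves $G$, $I$, $J$, all gaps and gains, and the distance of each variable from its nearest bound. These quantities determine the selection rules considered here. We may thus assume that the equality constraint is $\sum_i\alpha_i=z$ and that

$$
G=\nabla f(\alpha),\qquad I=\{i\mid\alpha_i<C\},\qquad J=\{j\mid\alpha_j>0\}.
$$

### 2.1 The Step and Its Gain

Let $(i,j)$ be a violating pair with violation $d$. Put $q:=(e_i-e_j)^TQ(e_i-e_j)\ge0$, where $e_i$ is the $i$th unit vector. Moving to $\alpha+\mu(e_i-e_j)$ increases $f$ by $\mu d-\frac12q\mu^2$. Hence the SMO step on this pair has *length*

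$$
\mu=\min\{C-\alpha_i,\ \alpha_j,\ d/q\}, \tag{1}
$$

with $d/0:=\infty$. Since $q\mu\le d$, its gain satisfies

$$
g_{\{i,j\}}(\alpha)\ge\tfrac12\mu d. \tag{2}
$$

### 2.2 The Hybrid Policy

Fix $0<\eta<1$. The first iteration of HMG performs a step on an arbitrary pair. Every later iteration proceeds as follows, with ties broken arbitrarily.

> **HMG selection in iteration $t\ge2$**
>
> *Maximum-gain (MG) iteration.* If $\eta C<\alpha^{(t-1)}_m<(1-\eta)C$ for some $m\in B^{(t-1)}$, select a pair of largest gain among all pairs that intersect $B^{(t-1)}$.
>
> *MVP iteration.* Otherwise, select a pair by the MVP rule.

As in the analysis of Glasmachers and Igel (2006), the stopping tolerance is zero. The algorithm stops in an MG iteration if the selected step has length zero, and in an MVP iteration if there is no violating pair. After a stop, the sequence of iterates is continued as a constant sequence.

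**Theorem 1** *For every problem $\mathcal P$ and every feasible starting point, the HMG iterates satisfy $f(\alpha^{(t)})\to f(\alpha^*)$. In particular, every limit point of $(\alpha^{(t)})_{t\in\mathbb N}$ is optimal.*

This is Theorem 1 of Glasmachers and Igel (2006), without their assumption on the $2\times2$ submatrices. We prove it in the next section.

## 3. Convergence of the Algorithm

We show that a large gap forces a large gain in each MG iteration and a large violation in each MVP iteration. A single MVP step may still be cut short by the box, but $\ell$ consecutive ones cannot all be short.

### 3.1 Prerequisites

Fix $\kappa>0$ such that $|(e_a-e_b)^TQ(e_i-e_j)|\le\kappa$ for all indices $a,b,i,j$. Then $q\le\kappa$ in (1). Moreover, since $G=v-Q\alpha$,

$$
\text{a step of length }\mu\text{ changes each difference }G_a-G_b\text{ by at most }\kappa\mu. \tag{3}
$$

### 3.2 A Single Iteration

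**Lemma 2** *Let $\delta>0$, and let $\alpha$ be a feasible point with gap at least $\ell C\delta$.*

*(i) There is a violating pair with violation at least $\delta$.*

*(ii) If $\eta C<\alpha_m<(1-\eta)C$, then some pair containing $m$ has gain at least $\frac12\min\{\eta C\delta,\ \delta^2/\kappa\}$.*

**Proof** The components of $h:=\alpha^*-\alpha$ sum to zero. For any index $m$, concavity therefore gives

$$
\ell C\delta\le\sum_{n=1}^\ell G_nh_n=\sum_{n=1}^\ell(G_n-G_m)h_n .
$$

Thus every $m$ has a *partner* $n$ with $(G_n-G_m)h_n\ge C\delta$. The two factors have the same sign, and $|h_n|\le C$ implies $d:=|G_n-G_m|\ge\delta$.

(i) The set $I$ is not empty, because $h\ne0$ has a positive component. Let $m$ maximize $G$ on $I$, and let $n$ be its partner. If $h_n>0$, then $n\in I$ and $G_n>G_m$, which is impossible. So $h_n<0$, which gives $n\in J$ and $G_m-G_n\ge\delta$.

(ii) Let $n$ be a partner of $m$. Within the box, $\alpha_n$ can move by $h_n$, and $\alpha_m$ can move by $\eta C\ge\eta|h_n|$ in either direction. Hence $(n,k)$ with $k=m$ is violating if $h_n>0$, and $(m,n)$ is violating if $h_n<0$. In both cases the violation is $d$, and (1) gives $\mu\ge\min\{\eta|h_n|,\ d/\kappa\}$. The claim follows from (2), because $|h_n|d\ge C\delta$ and $d\ge\delta$. ■

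### 3.3 A Run of MVP Iterations

**Lemma 3** *If $\ell$ consecutive MVP steps all have violation at least $\delta>0$, then their total gain is at least $\delta^2/(2\kappa)$.*

**Proof** By (2) it suffices to show that the step lengths sum to at least $\delta/\kappa$. Suppose they do not. Write $a\succ b$ if $G_a>G_b$ holds at all $\ell+1$ points of the run. At each of these points define

$$
V:=\{(a,b)\in I\times J\mid a\succ b\}.
$$

By (3), no difference $G_a-G_b$ changes by as much as $\delta$ during the run. So every step selects a pair from the current set $V$.

Consider a step on $(i,j)$, and let $I',J',V'$ be the sets after it. We have $I'\subseteq I\cup\{j\}$ and $J'\subseteq J\cup\{i\}$. By the MVP rule and $G_i>G_j$, the gradient *before* the step satisfies

$$
G_a\le G_i\ \text{ for all }a\in I',\qquad G_b\ge G_j\ \text{ for all }b\in J'.
$$

Thus $V'$ contains no pair of the form $(a,i)$ or $(j,b)$, and in particular $V'\subseteq V$. The step is shorter than $\delta/\kappa$, so (1) gives $i\notin I'$ or $j\notin J'$. Hence at least one of $i$ and $j$ occurs in no pair of $V'$, although both occurred in $V$.

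The number of indices occurring in $V$ therefore drops with every step. After $\ell-1$ steps at most one is left, but the last step needs two. This is a contradiction. ■

### 3.4 Convergence of the HMG Algorithm

**Proof of Theorem 1** The gaps $\gamma_t:=f(\alpha^*)-f(\alpha^{(t)})$ are non-negative and non-increasing. We claim that for all $t\ge1$,

$$
\gamma_t-\gamma_{t+\ell}\ \ge\ \tfrac12\min\{\eta C\delta,\ \delta^2/\kappa\},\qquad\text{where }\delta:=\frac{\gamma_{t+\ell}}{\ell C}. \tag{4}
$$

This is clear for $\delta=0$. For $\delta>0$, Lemma 2 applies at all iterates up to $\alpha^{(t+\ell)}$. In particular, neither stopping condition has been met. If one of the iterations $t+1,\dots,t+\ell$ is an MG iteration, then Lemma 2(ii) gives (4). Otherwise all of them are MVP iterations, with violation at least $\delta$ by Lemma 2(i), and Lemma 3 gives (4).

Since $(\gamma_t)$ converges, the left side of (4) tends to zero. Hence $\gamma_t\to0$. As $f$ is continuous and the feasible region is closed, every limit point of the iterates is optimal. ■

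### 3.5 Number of Iterations

The same estimate gives a rate.

**Corollary 4** *Let $0<\varepsilon<\gamma_0$ and $L:=\lceil\log_2(\gamma_0/\varepsilon)\rceil$. Then HMG reaches a gap of at most $\varepsilon$ within*

$$
1+\frac{4\kappa C^2\ell^3}{\varepsilon}+\Big(\ell+\frac{2\ell^2}{\eta}\Big)L
$$

*iterations. For the pure MVP policy the bound holds without the term $2\ell^2/\eta$.*

**Proof** By (4), after the first iteration, each block of $\ell$ iterations ending with a gap above $\theta>0$ gains at least $\min\{\eta\theta/(2\ell),\ \theta^2/(2\kappa C^2\ell^2)\}$. Reducing the gap from at most $2\theta$ to at most $\theta$ thus takes at most $1+2\ell/\eta+2\kappa C^2\ell^2/\theta$ blocks. Summing over $\theta=2^{L-1}\varepsilon,\dots,2\varepsilon,\varepsilon$ gives the bound. For pure MVP, only the second term of the minimum in (4) occurs. ■

List and Simon (2009) obtained rates for suitably implemented decomposition algorithms of the MVP type. Ramesh et al. (2023, Section 3.1) raise the possibility that the plain MVP rule needs exponentially many steps that are cut short by the box. For problem $\mathcal P$ with exact SMO steps, Corollary 4 bounds the number of all steps needed to reach accuracy $\varepsilon$ by a polynomial in $\ell$, $\kappa C^2/\varepsilon$ and $L$.

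## 4. Conclusion

The convergence of HMG rests on two facts. A variable away from its bounds always has a partner with which it achieves a gain bounded below in terms of the gap. A run of short MVP steps loses an index with every step and so cannot last for $\ell$ iterations. Both facts follow from concavity and the formula for the SMO step, and together they give the theorem for every positive semi-definite matrix $Q$, with an explicit iteration bound.

## References

P.-H. Chen, R.-E. Fan, and C.-J. Lin. A study on SMO-type decomposition methods for support vector machines. *IEEE Transactions on Neural Networks*, 17(4):893–908, 2006.

A. Cristofari. An almost cyclic 2-coordinate descent method for singly linearly constrained problems. *Computational Optimization and Applications*, 73:411–452, 2019.

T. Glasmachers. On related violating pairs for working set selection in SMO algorithms. In *Proceedings of the 16th European Symposium on Artificial Neural Networks (ESANN)*, 2008.

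T. Glasmachers and C. Igel. Maximum-gain working set selection for SVMs. *Journal of Machine Learning Research*, 7:1437–1466, 2006.

D. Hush and C. Scovel. Polynomial-time decomposition algorithms for support vector machines. *Machine Learning*, 51:51–71, 2003.

S. S. Keerthi and E. G. Gilbert. Convergence of a generalized SMO algorithm for SVM classifier design. *Machine Learning*, 46:351–360, 2002.

J. Lee and S. Yun. Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460, 2026.

C.-J. Lin. On the convergence of the decomposition method for support vector machines. *IEEE Transactions on Neural Networks*, 12:1288–1298, 2001.

N. List and H. U. Simon. General polynomial time decomposition algorithms. In *Proceedings of the 18th Annual Conference on Learning Theory (COLT)*, pages 308–322, 2005.

N. List and H. U. Simon. SVM-optimization and steepest-descent line search. In *Proceedings of the 22nd Annual Conference on Learning Theory (COLT)*, 2009.

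J. López and J. R. Dorronsoro. Simple proof of convergence of the SMO algorithm for different SVM variants. *IEEE Transactions on Neural Networks and Learning Systems*, 23(7):1142–1147, 2012.

J. Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods – Support Vector Learning*, pages 185–208. MIT Press, 1999.

A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

N. Takahashi and T. Nishi. Rigorous proof of termination of SMO algorithm for support vector machines. *IEEE Transactions on Neural Networks*, 16(3):774–776, 2005.
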